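# Masked Experimental Design for Pure Exploration in Bilinear Bandits with Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of pure exploration in low-rank bilinear bandits. A rank-$r$ hidden matrix has about $(d_1+d_2)r$ parameters, yet in the worst case finding its best pair of arms takes $\Omega(d_1d_2)$ samples. We prove that the parameter count suffices, up to logarithms and on every finite arm set, when the factors of the matrix are Gaussian. This follows from a nonlinear analogue of the Kiefer–Wolfowitz theorem: for any $K$ quadratic polynomials of $D$ Gaussian variables, $O(D\epsilon^{-2}\log^4(K/\delta))$ noisy evaluations, chosen in advance, determine all $K$ values to within $\epsilon$ with probability $1-\delta$. The bound contains no norm, singular value, incoherence parameter or design eigenvalue, and it is optimal up to logarithms. Our algorithm adds synthetic signals to the observed rewards, which turns a guarantee for most arms into a guarantee for all arms. We also give a polynomial-time variant. For $M$ tasks with Gaussian heads and an unknown shared representation, we obtain $\tilde O((k_1+k_2)r/\epsilon^2)$ samples per task plus a one-time cost.

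## 1 Introduction

In a bilinear bandit (Jun et al., 2019) the learner picks a left arm $x\in\mathcal X\subset\mathbb R^{d_1}$ and a right arm $z\in\mathcal Z\subset\mathbb R^{d_2}$, and observes $x^\top\Theta_*z$ plus noise. The hidden matrix $\Theta_*$ has rank $r\ll d_1,d_2$. Low-rank matrix bandits (Lu et al., 2021) allow any matrix $A$ as an arm, with mean reward $\langle A,\Theta_*\rangle$. This covers screens in which only some drug–protein pairs can be tested, or in which pairs are pooled. Pure exploration asks for the best arm at the smallest experimental cost.

Mukherjee et al. (2023) initiated the study of pure exploration in bilinear bandits. They also introduced a multi-task version, with $\Theta_{m,*}=B_1S_{m,*}B_2^\top$ for $m\in[M]$. The feature extractors $B_i\in\mathbb R^{d_i\times k_i}$ are shared, and each head $S_{m,*}$ has rank $r$. Their question was whether the cost can be reduced to the number of parameters: $\tilde O((d_1+d_2)r/\Delta^2)$ for one task and $\tilde O(M(k_1+k_2)r/\Delta^2)$ for $M$ tasks, where $\Delta$ is the reward gap. They state such bounds up to additive terms like $\sqrt{d_1d_2r}/S_r$, where $S_r$ is the $r$-th singular value.

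No algorithm can meet the single-task bound on all instances. With standard basis arms, $\Theta_*=e_ie_j^\top$ has $r=\Delta=S_r=1$ and requires $\Omega(d_1d_2)$ samples (Theorem 4a). This example is familiar from matrix completion. It leaves open whether hard instances are rare, or whether a badly shaped arm set can make typical instances hard.

Earlier work does not settle this.

- Reductions to linear bandits handle any arm set, but pay for dimension $d_1d_2$ (Fiez et al., 2019), or $k_1k_2$ per task (Du et al., 2023).
- Subspace estimation pays for the conditioning of the arm set, and usually for $S_r$ (Jun et al., 2019; Lu et al., 2021; Jang et al., 2024).
- Nearly linear entrywise guarantees are known for standard basis arms under incoherence and conditioning assumptions (Jedra et al., 2024).
- Without incoherence, one can predict *most* entries (Srebro et al., 2004; Foygel et al., 2011; Hazan et al., 2023; Kelner et al., 2023). The best arm is an extreme value and may be among the exceptions.
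- Without noise, an algebraic argument shows that the model dimension suffices for generic arms (Huang et al., 2021). It gives no stability under noise.

We therefore ask:

> **1) If the factors of $\Theta_*$ are random, do $\tilde O((d_1+d_2)r/\Delta^2)$ samples suffice on every finite arm set?**
>
> **2) With random heads and an unknown shared representation, do $\tilde O((k_1+k_2)r/\Delta^2)$ samples per task suffice?**

For Gaussian factors the answer to both is yes. Our contributions are as follows.

**1)** For any $K$ arms whose rewards are quadratic polynomials of $D$ Gaussian variables, we construct a non-adaptive design of size $O(D\epsilon^{-2}\log^4(K/\delta))$ that estimates every reward to within $\epsilon$. For linear rewards such designs come from Kiefer and Wolfowitz (1960). To our knowledge, no bound nearly linear in $D$ was known for arbitrary quadratic rewards, or for arbitrary measurements of a random rank-one matrix.

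**2)** We give a polynomial-time variant whose cost is still nearly linear in $D$.

**3)** We extend the method to $M$ tasks with arbitrary unknown feature extractors. For product arm sets, generic extractors and $M\ge d_1+d_2$, the total cost is $\tilde O(M(k_1+k_2)r/\Delta^2)$.

**4)** We prove lower bounds showing that the leading terms in 1) and 3) are optimal up to logarithms.

The new step is a random self-reduction for quadratic models (Lemma 1). Adding a known mask and taking a majority is the self-correction idea of Blum et al. (1993). Our mask has polylogarithmic rank, so it cannot hide the instance completely; we show that it hides every event that is not extremely rare. The proof is in the spirit of the sampling theorem of Klartag and Regev (2011). Our two fitting routines adapt the sign-pattern bound of Srebro et al. (2004) and the weighted trace norm of Foygel et al. (2011).

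**Preliminaries:** The arm set $\mathcal A$ has $K\ge2$ elements. Pulling $a$ returns $f(a)$ plus independent $N(0,1)$ noise. In a *Gaussian quadratic bandit*,
$$f(a)=q_a(\theta_*),\qquad \theta_*\sim N(0,I_D),\tag{1}$$
where the $q_a$ are arbitrary known polynomials of degree at most two. This includes $f(A)=\langle A,UV^\top\rangle$, with $D=(d_1+d_2)r$, whenever $U\in\mathbb R^{d_1\times r}$ and $V\in\mathbb R^{d_2\times r}$ are jointly Gaussian with any known mean and covariance.

An algorithm is *$(\epsilon,\delta)$-accurate* if, with probability at least $1-\delta$, it estimates the mean reward of every arm in every task to within $\epsilon$. The probability is over the hidden parameter, the noise and the algorithm. The empirically best arm is then $2\epsilon$-optimal. We take $\epsilon\le1$ and $\delta\le1/2$. Let $\Delta$ be the realized gap between the two best arms, minimized over tasks and capped at $1$. The letters $C,c$ denote absolute constants, and $\tilde O$ hides polylogarithmic factors in all parameters, including $K$ and $1/\delta$.

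## 2 Pure Exploration in Single-Task Bilinear Bandits

We propose a two-stage algorithm for model (1), called MaskDesign. Its parameters, with $M=1$ in this section, are
$$\alpha=\tfrac1{100},\quad\gamma=\tfrac\epsilon4,\quad T=\lfloor\log_2K\rfloor+1,\quad L=\big\lceil2(1+\log\tfrac{8MK}\delta)^2\big\rceil,\quad R=2\big\lceil C\log\tfrac{MK}\delta\big\rceil+1.\tag{2}$$

### 2.1 Fitting Most Arms of a Bundle

A *bundle* is a sum $g(a)=\sum_{i=1}^Lq_a(\theta_i)$ of $L$ independent copies of the reward function. In the bilinear case it comes from a matrix of rank at most $rL$.

The subroutine Fit receives a set $\mathcal B\subseteq\mathcal A$ and noisy access to $g$. It draws $n=\lceil CLD\rceil$ arms from $\mathcal B$, uniformly with replacement, and averages $s=\lceil C/\gamma^2\rceil$ observations at each. Among all functions of the above form, it returns one, $\hat g$, that misses the fewest averages by more than $\gamma/2$.

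### 2.2 Sorting the Arms (Stage 1)

Fit is accurate on average over $\mathcal B$. Hence, for at least half of the arms in $\mathcal B$, it is accurate with probability $1-\alpha$ on a random bundle. Stage 1 finds such arms by simulation, sets them aside, and repeats on the rest. It uses no real samples.

### 2.3 Estimating Behind a Mask (Stage 2)

Accuracy with probability $1-\alpha$ for each arm is not enough. The event that a given arm is best may have probability $1/K$, and an estimator could fail exactly on that event. Repeating the experiment need not help, because $\theta_*$ stays the same.

Stage 2 draws $L-1$ synthetic reward functions and adds their sum $h$, the *mask*, to the observed rewards. It runs Fit on the bundle $f+h$ without telling Fit the mask, and then subtracts $h$. It repeats this with new masks and takes medians.

**Algorithm 1: MaskDesign for the single-task setting**

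1. Set $\mathcal A_1=\mathcal A$. Below, skip any $t$ with $\mathcal A_t=\emptyset$.
2. **(Stage 1)** For $t=1,\dots,T$, simulate $R$ runs of Fit on $\mathcal A_t$, each with a new bundle $g$. Let $\mathcal C_t$ contain the arms $a\in\mathcal A_t$ for which $|\hat g(a)-g(a)|>2\gamma$ in at most $\alpha R/2$ runs. Set $\mathcal A_{t+1}=\mathcal A_t\setminus\mathcal C_t$.
3. **(Stage 2)** For $t\le T$ and $i\le R$, draw a new mask $h$, run Fit on $\mathcal A_t$ with the bundle $f+h$, and record $\hat f_{t,i}=\hat g-h$.
4. For $a\in\mathcal C_t$, output $\hat f(a)=\operatorname{median}_i\hat f_{t,i}(a)$. Output $0$ for any arm left over.

### 2.4 Sample Complexity Analysis of Single-Task MaskDesign

**Theorem 1.** *For every Gaussian quadratic bandit, Algorithm 1 is $(\epsilon,\delta)$-accurate and uses*
$$O\Big(\frac{D}{\epsilon^2}\log^4\frac K\delta\Big)$$
*pulls, all chosen before any reward is seen. Run in phases, with probability at least $1-\delta$ it returns the best arm within $\tilde O(D/\Delta^2)$ pulls. For low-rank bandits with Gaussian factors this is $\tilde O((d_1+d_2)r/\Delta^2)$ on every finite arm set.*

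The minimization in Fit need not be efficient. A convex replacement gives the following.

**Theorem 2.** *If $\operatorname{Var}f(a)\le\sigma^2$ for all $a$, there is an $(\epsilon,\delta)$-accurate algorithm using $\tilde O\big(D\epsilon^{-2}(1+\sigma^2/\epsilon^2)\big)$ pulls. Its running time is polynomial in $K,D,\sigma,1/\epsilon$ and $\log(1/\delta)$.*

**Discussion 1.** The polynomials $q_a$ may span a space of dimension of order $D^2$, which is what a linear design pays. Theorem 1 pays $D$, whatever their scales and geometry. The guarantee is on average over the prior, and Theorem 4a shows that it cannot hold for every parameter. Making the exceptional set polynomially small costs only logarithms. Any prior with density at most $\kappa$ relative to the Gaussian is also covered, by replacing $\delta$ with $\delta/\kappa$.

The theorem applies to phase retrieval with any finite dictionary and a Gaussian signal. It also applies to multi-task linear bandits with parameters $Bw_m$, where $B\in\mathbb R^{d\times k}$ and the $w_m$ are jointly Gaussian. There it gives $\tilde O((d+M)k/\epsilon^2)$ samples in total, even if every task has its own arm set.

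**Proof (Overview) of Theorem 1:** **Step 1 (Most arms):** Bundles have $LD$ parameters, so a VC bound controls the average error of Fit (Lemma 2).

**Step 2 (Each arm, most bundles):** Each round of Stage 1 halves the remaining set (Lemma 3).

**Step 3 (Each arm, almost every instance):** A bundle does not change when its $L$ components are mixed by an orthogonal matrix that fixes the all-ones vector. This symmetry and hypercontractivity show that the failures of Fit cannot concentrate on a set of $\theta_*$ of measure above $e^{1-\sqrt{L/2}}$ (Lemma 1).

**Step 4 (All arms):** Medians and a union bound finish the proof, using $TRns$ pulls. Full proofs are in Appendices A.2 and A.3.

## 3 Multi-task Representation Learning

Now $M$ tasks share a finite arm set $\mathcal A\subset\mathbb R^{d_1\times d_2}$, and $f_m(A)=\langle A,B_1S_{m,*}B_2^\top\rangle$. Both $k_1$ and $k_2$ lie between $r$ and $\min(d_1,d_2)$. Each sample is one arm in one task, both chosen by the learner. Write $D_0=d_1k_1+d_2k_2$ and $D_1=(k_1+k_2)r$.

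**Assumption 1 (Gaussian heads).** $S_{m,*}=P_mQ_m^\top$, where $P_m\in\mathbb R^{k_1\times r}$ and $Q_m\in\mathbb R^{k_2\times r}$. All their entries are independent standard Gaussians, independent of $(B_1,B_2)$.

The extractors are unknown and may be arbitrarily ill-conditioned. The next assumption is used only to lower the one-time cost.

**Assumption 2 (Generic extractors).** The arms are all $xz^\top$ with $(x,z)\in\mathcal X\times\mathcal Z$, for arbitrary finite sets $\mathcal X,\mathcal Z$. Each $B_i$ is random with full column rank, and $OB_i$ has the same law as $B_i$ for every orthogonal $O$.

Gaussian matrices and uniformly random orthonormal frames are examples. The learner need not know the law.

### 3.1 Using Other Tasks as Masks (Stages 1 and 2)

Without $B_1,B_2$ the learner cannot simulate a mask. Given $B_1,B_2$, however, the tasks are independent copies of one Gaussian quadratic bandit, so other tasks can serve as masks. A bundle is now a sum of $L$ tasks. One observation of it costs $L$ pulls and has noise variance $L$.

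To spread the cost of the extractors, Fit takes $N$ bundles at once. It draws $n=\lceil C(D_0/N+LD_1)\rceil$ arms for each bundle and averages $s=\lceil CL/\gamma^2\rceil$ observations per draw. It minimizes the total number of misses over both extractors and all $NL$ heads, after putting the bundles in uniformly random order. It returns its fit $\hat g$ to the bundle that was listed first.

A few tasks must be learned alone. For these we use a routine Solo (Lemma 5), with accuracy $\gamma/L$ and failure probability $\delta/(8TRL)$.

**Algorithm 2: MaskDesign for the multi-task setting**

1. Set $N=\lfloor\lfloor M/2\rfloor/(2TRL)\rfloor$. If $N=0$, run Solo on every task and stop. Otherwise split the tasks into two halves. Perform steps 2–4 once for each half, with the other half as auxiliary tasks.
2. **(Stage 1)** Proceed as in Algorithm 1, giving each run of Fit $N$ bundles of unused auxiliary tasks. Compare $\hat g$ with the sum $\tilde g$ of the Solo estimates of the tasks in the first bundle.
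3. **(Stage 2)** For $t\le T$ and $i\le R$, take $NL-1$ unused auxiliary tasks. Of these, $L-1$ form a mask $h$, with Solo estimate $\tilde h$. The others form $N-1$ bundles, which are sampled once. For every target task $m$, sample $f_m+h$ as the first bundle, run Fit on $\mathcal A_t$, and record $\hat f_{m,t,i}=\hat g-\tilde h$.
4. For $a\in\mathcal C_t$, output $\hat f_m(a)=\operatorname{median}_i\hat f_{m,t,i}(a)$.

### 3.2 Sample Complexity Analysis of Multi-task MaskDesign

**Theorem 3.** *Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-accurate with the following number of pulls.*

*(a) For every finite arm set and all $B_1,B_2$,*
$$\tilde O\Big(\frac{M(k_1+k_2)r+d_1d_2}{\epsilon^2}\Big).$$

*(b) If Assumption 2 also holds,*
$$\tilde O\Big(\frac{M(k_1+k_2)r+d_1k_1+d_2k_2+(d_1+d_2)r^2}{\epsilon^2}\Big).$$

*Run in phases, with probability at least $1-\delta$ it returns the best arm of every task within the same bounds, with $\Delta$ in place of $\epsilon$.*

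**Discussion 2.** For $M\ge d_1+d_2$, part (b) gives $\tilde O(M(k_1+k_2)r/\Delta^2)$. This is the bound that Mukherjee et al. (2023) asked for, in the regime they considered, and it has no dependence on $S_r$. The reduction to Du et al. (2023) costs $k_1k_2$ per task. Their assumptions differ from ours: they allow fixed heads, but require task diversity and an eigenvalue condition on the design.

**Proof (Overview) of Theorem 3:** **Step 1 (Conditioning):** Given $B_1,B_2$, Lemmas 1–4 apply unchanged. **Step 2 (Solo):** Only $4TRL$ tasks, a polylogarithmic number, are learned alone. **Step 3 (Total samples):** Each call to Fit spreads the $D_0$ shared parameters over $N=\tilde\Omega(M)$ bundles. The full proof is in Appendix A.4.

## 4 Lower Bounds

**Theorem 4.** *Let the arms be all pairs of standard basis vectors, with $d_1,d_2\ge2$. Consider any learner, possibly adaptive, that makes at most $n$ pulls.*

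*(a) If it finds the best pair with probability at least $1/2$ for every $\Theta_*=\Delta e_ie_j^\top$, then $n\ge d_1d_2/(16\Delta^2)$.*

*(b) Let $d_1=d_2=k_1=k_2=d\ge r$. Let $\Theta_{m,*}=\epsilon r^{-1/2}P_mQ_m^\top$ for $m\in[M]$, with $P_m,Q_m$ as in Assumption 1. If the learner finds $\epsilon$-optimal pairs for all tasks with probability at least $1-e^{-C\log^2d}$, then $n\ge cMdr/(\epsilon^2\log^3d)$.*

*(c) Let $k_1=k_2=r=1$, under Assumption 1. If for all $B_1,B_2$ the learner finds $\epsilon$-optimal pairs for all tasks with probability at least $0.99$, then $n\ge cd_1d_2/(\epsilon^2\log^2(2M))$.*

In (b), $\log(1/\delta)$ is polylogarithmic. So Theorem 1 and the leading term of Theorem 3 are optimal up to logarithms, even against adaptive learners. Part (c) shows that the one-time cost in Theorem 3(a) is needed for arbitrary extractors. The proofs are in Appendix A.5.

## 5 Conclusions and Future Directions

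With Gaussian factors, pure exploration in low-rank bandits costs at most the number of parameters, up to logarithms, whatever the geometry of the arms. Three questions remain open. Our symmetry argument is specific to degree two and to Gaussian priors, so it does not cover tensor models or general log-concave priors. Theorem 2 loses a factor $\sigma^2/\epsilon^2$, and we do not know whether efficient algorithms must. Finally, we do not know whether the parameter count also governs Bayesian cumulative regret on arbitrary arm sets.

## A Appendix

### A.1 Probability Tools and Previous Results

**Fact 1 (Hypercontractivity; Nelson, 1973).** Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^\top=\rho I$. If $\mathbb P(X\in E)=\mu$, then $\mathbb P(X\in E,Y\in E)\le\mu^{2/(1+|\rho|)}$.

**Fact 2 (Warren, 1968; Goldberg and Jerrum, 1995).** Any $m\ge p$ real polynomials of degree at most $\ell$ in $p$ variables take at most $(8e\ell m/p)^p$ sign vectors in $\{-1,0,1\}^m$.

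**Fact 3 (Vershynin, 2018, Section 8.3).** If $\mathcal S$ has VC dimension at most $V$, where $V\ge1$, and $X_1,\dots,X_m$ are independent, then
$$\mathbb E\sup_{S\in\mathcal S}\Big|\frac1m\sum_i\big(\mathbf 1\{X_i\in S\}-\mathbb P(X_i\in S)\big)\Big|\le C\sqrt{V/m}.$$
The proof, by symmetrization, does not require identical distributions.

**Fact 4 (Matrix Bernstein; Tropp, 2015).** Let $Z_j$ be independent centered symmetric $p\times p$ matrices with $\|Z_j\|\le b$ and $\|\sum_j\mathbb EZ_j^2\|\le v$. Then $\mathbb E\|\sum_jZ_j\|\le\sqrt{2v\log(2p)}+\frac b3\log(2p)$.

**Fact 5 (Kiefer and Wolfowitz, 1960, with the rounding of Allen-Zhu et al., 2021).** In a linear bandit with finitely many arms in $\mathbb R^d$, some design with $O(d(1+\eta^{-2}))$ pulls makes the least-squares error at every arm a centered Gaussian of variance at most $\eta^2$.

### A.2 The Masking Lemma

Let $\mathcal G$ be the group of $L\times L$ orthogonal matrices $O$ with $O\mathbf 1=\mathbf 1$, where $L\ge3$.

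**Lemma 1.** *Let $\Xi=[\theta_1,\dots,\theta_L]$ have independent standard Gaussian columns. Let $F$ be measurable with values in $[0,1]$. Suppose that $F(\Xi O)=F(\Xi)$ for all $O\in\mathcal G$ and that $\mathbb EF(\Xi)\le\alpha$. Then $\bar F(\theta)=\mathbb EF([\theta,\theta_2,\dots,\theta_L])$ satisfies*
$$\mathbb P\big(\bar F(\theta_1)\ge\tfrac14\big)\le e^{1-\sqrt{L/2}}.$$

*Proof.* Let $E=\{\theta:\bar F(\theta)\ge1/4\}$ have Gaussian measure $\mu$. We may assume $\mu=e^{-\lambda}>0$. Let $O$ be Haar distributed on $\mathcal G$, independent of $\Xi$. Put $u=Oe_1$ and $Z(\Xi)=\mathbb P(\Xi u\in E\mid\Xi)$. Since $\Xi O$ has the same law as $\Xi$ and $F$ is invariant,
$$\frac\mu4\le\mathbb E\big[F(\Xi)\mathbf 1_E(\Xi e_1)\big]=\mathbb E\big[F(\Xi)\mathbf 1_E(\Xi u)\big]=\mathbb E[FZ]\le\sqrt{\alpha\,\mathbb EZ^2}.\tag{3}$$
The last step uses Cauchy–Schwarz and $F^2\le F$.

Let $u'$ be an independent copy of $u$, and let $\rho=\langle u,u'\rangle$. Given $u,u'$, the vectors $\Xi u$ and $\Xi u'$ are standard Gaussian with cross-covariance $\rho I$. By Fact 1,
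$$\mathbb EZ^2=\mathbb P(\Xi u\in E,\ \Xi u'\in E)\le\mathbb E\mu^{2/(1+|\rho|)}\le\mu^2\,\mathbb Ee^{2\lambda|\rho|}.$$

We can write $u=\mathbf 1/L+\sqrt{1-1/L}\,w$, with $w$ uniform on the unit sphere of $\mathbf 1^\perp$, and likewise for $u'$. Hence $\rho=1/L+(1-1/L)\langle w,w'\rangle$. The even moments of $\langle w,w'\rangle$ are at most those of $N(0,1/(L-1))$, so $\mathbb Ee^{t|\langle w,w'\rangle|}\le2e^{t^2/(2(L-1))}$. It follows that
$$\mathbb Ee^{2\lambda|\rho|}\le2\exp\big(2\lambda(\lambda+1)/L\big).$$

Substituting into (3) and cancelling $\mu$ gives $\exp(2\lambda(\lambda+1)/L)\ge1/(32\alpha)>e$. Therefore $(\lambda+1)^2>L/2$, which is the claim. ∎

### A.3 Single-task Pure Exploration Proofs

Lemmas 2–4 serve both settings. In the single-task setting $N=1$ and $\tilde g=g$. In the multi-task setting we condition on $B_1,B_2$. Ties in Fit are broken by a fixed measurable rule.

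For a run of Fit on $\mathcal B$ with $N$ independent random bundles, the first being $g$, define
$$\operatorname{err}_{\mathcal B}(a,u)=\mathbb P\big(|\hat g(a)-g(a)|>u\big).$$

**Lemma 2.** *For every nonempty $\mathcal B\subseteq\mathcal A$, we have $|\mathcal B|^{-1}\sum_{a\in\mathcal B}\operatorname{err}_{\mathcal B}(a,\gamma)\le\alpha/8$.*

*Proof.* Fit searches over tuples $(g_1^w,\dots,g_N^w)$ indexed by $w\in\mathbb R^p$. Here $p=LD$ in the single-task setting and $p=D_0+NLD_1$ in the multi-task setting. Each $g_j^w(a)$ has degree at most four in $w$, and $Nn\ge Cp$.

Condition on the true bundles $g_1,\dots,g_N$ and define
$$S_w=\{(j,a):|g_j^w(a)-g_j(a)|>\gamma\}.$$
The trace of $S_w$ on $m$ points is determined by the signs of $2m$ polynomials in $w$. By Fact 2, shattering $m\ge p$ points requires $2^m\le(64em/p)^p$. So these sets have VC dimension $O(p)$.

Let $\hat w$ be the fitted parameter. If a sampled point lies in $S_{\hat w}$, its average is missed by more than $\gamma/2$ by the fit or by the truth. The fit has no more misses than the truth. Hence the empirical frequency of $S_{\hat w}$ is at most twice the fraction of averages that the truth misses. By Chebyshev's inequality its expectation is at most $8v/(s\gamma^2)$, where $v\in\{1,L\}$ is the noise variance of one observation. Fact 3 now gives
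$$\mathbb E\,\frac{|S_{\hat w}\cap([N]\times\mathcal B)|}{N|\mathcal B|}\le\frac{8v}{s\gamma^2}+C'\sqrt{\frac p{Nn}}\le\frac\alpha8,$$
once the constants in $n$ and $s$ are large enough.

Finally, average over the bundles. They are independent, identically distributed and randomly ordered, so every $j\in[N]$ contributes the same amount. ∎

**Lemma 3.** *Outside an event of probability $\delta/8$, the following holds. If every reference $\tilde g$ in Stage 1 is within $\gamma$ of its bundle on all arms, then $\mathcal C_1,\dots,\mathcal C_T$ partition $\mathcal A$, and $\operatorname{err}_{\mathcal A_t}(a,3\gamma)\le\alpha$ for all $t$ and all $a\in\mathcal C_t$.*

*Proof.* Given the earlier rounds, the $R$ runs in round $t$ are independent. For $u\in\{\gamma,3\gamma\}$, let $\phi_t(a,u)$ be the fraction of them with $|\hat g(a)-g(a)|>u$. By Hoeffding's inequality,
$$|\phi_t(a,u)-\operatorname{err}_{\mathcal A_t}(a,u)|\le\alpha/4\quad\text{for all }t,a,u,$$
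except with probability $4KTe^{-\alpha^2R/8}\le\delta/8$.

If the references are accurate, the fraction of runs with $|\hat g(a)-\tilde g(a)|>2\gamma$ lies between $\phi_t(a,3\gamma)$ and $\phi_t(a,\gamma)$. So every $a\in\mathcal C_t$ has $\operatorname{err}_{\mathcal A_t}(a,3\gamma)\le3\alpha/4$.

Also, every $a\in\mathcal A_t$ with $\operatorname{err}_{\mathcal A_t}(a,\gamma)\le\alpha/4$ lies in $\mathcal C_t$. By Lemma 2 and Markov's inequality, at least half of $\mathcal A_t$ has this property. Thus $|\mathcal A_{T+1}|\le K2^{-T}<1$. ∎

**Lemma 4.** *Fix $\mathcal B$ and $a$ with $\operatorname{err}_{\mathcal B}(a,3\gamma)\le\alpha$. Draw one reward function $f$, and run Fit on $\mathcal B$ with first bundles $f+h_1,\dots,f+h_R$. Suppose the masks, other bundles, sampled arms and noise are independent across runs and independent of $f$. Then with probability at least $1-\delta/(4MK)$, more than half of the runs satisfy $|\hat g_i(a)-f(a)-h_i(a)|\le3\gamma$.*

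*Proof.* Let $\Xi=[\theta_1,\dots,\theta_L]$ hold the parameters of the first bundle, with $\theta_1$ that of $f$. Put
$$F(\Xi)=\mathbb P\big(|\hat g(a)-g(a)|>3\gamma\ \big|\ \Xi\big).$$
For any quadratic $q(\theta)=\theta^\top A\theta+b^\top\theta+q(0)$,
$$\sum_iq(\theta_i)=\operatorname{tr}(A\Xi\Xi^\top)+b^\top\Xi\mathbf 1+Lq(0).$$
So $\Xi$ and $\Xi O$ define the same function $g$ for all $O\in\mathcal G$. Fit sees the first bundle only through noisy values of $g$, so $F$ is invariant. Also $\mathbb EF\le\alpha$.

By Lemma 1 and (2), $\bar F(\theta_1)<1/4$ except with probability $\delta/(8MK)$. Given such a $\theta_1$, the runs fail independently, each with probability below $1/4$. By Hoeffding's inequality, half or more of them fail with probability at most $e^{-R/8}\le\delta/(8MK)$. ∎

**Proof of Theorem 1.** Stage 1 is independent of $\theta_*$ and of the new randomness in Stage 2. Condition on an outcome of Stage 1 that satisfies the conclusion of Lemma 3. Apply Lemma 4 to each arm $a\in\mathcal C_t$, with $\mathcal B=\mathcal A_t$. All medians are then within $3\gamma\le\epsilon$ of the truth. The total failure probability is at most $\delta/8+\delta/4$.

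The number of pulls is at most $TRns=O(D\epsilon^{-2}\log^4(K/\delta))$, and their choice does not depend on any reward.

For exact identification, use accuracy $\epsilon_\ell=2^{-\ell}$ and failure probability $\delta/(2\ell^2)$ in phase $\ell=1,2,\dots$. Stop when the empirical leader beats every other arm by more than $2\epsilon_\ell$. With probability at least $1-\delta$ all phases are accurate. The output is then correct, and the algorithm stops no later than the first phase with $\epsilon_\ell<\Delta/4$. Summing over phases gives $\tilde O(D/\Delta^2)$. ∎

**Proof of Theorem 2.** Lemmas 3 and 4 use only two properties of Fit: the conclusion of Lemma 2, and that Fit sees a bundle only through its noisy values. We give an efficient routine with both properties. We may assume $\sigma>0$.

Subtract the known constants $q_a(0)$. With $\tilde\theta=(1,\theta)$ and $p=D+1$, write $q_a(\theta)=\langle A_a,\tilde\theta\tilde\theta^\top\rangle$, where $A_a$ is symmetric with top-left entry zero. Then $\operatorname{Var}f(a)=2\|A_a\|_F^2$, so $\|A_a\|_F\le\sigma$. A bundle is $g(a)=\langle A_a,W\rangle$, where $W=\sum_i\tilde\theta_i\tilde\theta_i^\top\succeq0$ and $\mathbb EW=LI$. Set
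$$\beta=\frac\alpha{40},\quad H=\frac1{|\mathcal B|}\sum_{a\in\mathcal B}A_a^2+\frac{\sigma^2}pI,\quad\kappa=\frac{2L\sigma^2}\beta,\quad\mathcal K=\{X\succeq0:\langle H,X\rangle\le\kappa\}.$$

Use $n=\lceil Cp\log(2p)(1+L\sigma/\gamma)^2\rceil$ draws $a_1,\dots,a_n$ from $\mathcal B$, with $s=\lceil(\beta\gamma)^{-2}\rceil$. Let $\hat X\in\mathcal K$ minimize the mean absolute residual on the $n$ averages, up to an additive $\beta\gamma$. Return $\hat g(a)=\langle A_a,\hat X\rangle$.

Since $\operatorname{tr}H\le2\sigma^2$, Markov's inequality gives $\mathbb P(W\notin\mathcal K)\le\beta$. Fix $W\in\mathcal K$. By the triangle inequality,
$$\mathbb E\,\frac1n\sum_j|\hat g(a_j)-g(a_j)|\le\frac2{\sqrt s}+\beta\gamma\le3\beta\gamma.$$

Let $\tilde A_a=H^{-1/2}A_aH^{-1/2}$. Because $H^{-1}\preceq(p/\sigma^2)I$, we have $\|\tilde A_a\|_F\le p/\sigma$ and
$$\frac1{|\mathcal B|}\sum_{a\in\mathcal B}\tilde A_a^2\preceq\frac p{\sigma^2}H^{-1/2}\Big(\frac1{|\mathcal B|}\sum_{a\in\mathcal B}A_a^2\Big)H^{-1/2}\preceq\frac p{\sigma^2}I.$$
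Let $\xi_j$ be independent random signs. Symmetrization, contraction and Fact 4 give
$$\begin{aligned}\mathbb E\sup_{X\in\mathcal K}\Big[\frac1{|\mathcal B|}\sum_{a\in\mathcal B}|\langle A_a,X-W\rangle|-\frac1n\sum_j|\langle A_{a_j},X-W\rangle|\Big]&\le\frac{2\kappa}n\,\mathbb E\Big\|\sum_j\xi_j\tilde A_{a_j}\Big\|\\&\le\frac{2\kappa}\sigma\Big(\sqrt{\frac{2p\log(2p)}n}+\frac{p\log(2p)}{3n}\Big)\le\beta\gamma.\end{aligned}$$

So the expected mean absolute error over $\mathcal B$ is at most $4\beta\gamma$. By Markov's inequality, and adding the event $W\notin\mathcal K$, the average of $\operatorname{err}_{\mathcal B}(a,\gamma)$ is at most $5\beta=\alpha/8$. The number of pulls $TRns$ is as claimed.

In the variable $H^{1/2}XH^{1/2}$, the feasible set is $\{Y\succeq0:\operatorname{tr}Y\le\kappa\}$ and the objective is $(p/\sigma)$-Lipschitz. Projected subgradient descent reaches accuracy $\beta\gamma$ in $O(1+(pL\sigma/\gamma)^2)$ steps. The algorithm calls Fit at most $2TR$ times, so it runs in polynomial time. ∎

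### A.4 Multi-Task Pure Exploration Proofs

We first construct Solo. Part (b) is a skeleton (CUR) approximation. Its anchor arms form a volumetric spanner (Hazan and Karnin, 2016) for features that we have not observed. Kelner et al. (2023) use representative columns in a related way.

**Lemma 5.** *A single task with $f(A)=\langle A,\Theta\rangle$ can be learned $(\epsilon,\delta)$-accurately:*

*(a) with $\tilde O(d_1d_2/\epsilon^2)$ pulls, for any $\Theta$ and any finite arm set;*

*(b) with $\tilde O((d_1+d_2)r^2/\epsilon^2)$ pulls, if the arm set is $\mathcal X\times\mathcal Z$ and the column and row spaces of $\Theta$ are each uniformly distributed $r$-dimensional subspaces.*

*Proof.* Part (a) is Fact 5 with a union bound. For (b), take $T,L,R$ from (2), with $M=1$ and $K=|\mathcal X||\mathcal Z|$.

*Anchors.* Say that a list $x_1,\dots,x_J$ *covers* $x$ for a matrix $G$ if $G^\top x=\sum_ja_jG^\top x_j$ for some $\|a\|_2\le1$. This property depends only on the column space of $G$. It persists when that space shrinks or the list grows.

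Let $G_+=[G_1,\dots,G_L]$ have independent standard Gaussian $d_1\times r$ blocks. For a nonempty $\mathcal B\subseteq\mathcal X$, let $F_x(G_+)$ be the probability that $n_0=400rL$ uniform draws from $\mathcal B$ fail to cover $x$ for $G_+$.

The leverage scores of any $n_0+1$ vectors in $\mathbb R^{rL}$ sum to at most $rL$. A vector with leverage $\ell\le1/2$ is a combination of the others with squared coefficient norm $\ell/(1-\ell)\le1$. By exchangeability, the average of $F_x$ over $x\in\mathcal B$ is at most $2rL/(n_0+1)\le\alpha/2$. So at least half of the $x\in\mathcal B$ have $\mathbb EF_x\le\alpha$.

Mixing the blocks by an orthogonal matrix preserves the column space of $G_+$. Hence Lemma 1 applies to each such $x$, with columns $\operatorname{vec}G_i$. Except with probability $\delta/(8K)$ over $G_1$, a random list covers $x$ for $G_1$ with probability above $3/4$. The concatenation of $R$ independent lists then fails with probability at most $4^{-R}$.

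Start with $\mathcal B=\mathcal X$, remove these $x$, and repeat at most $T$ times. The column space of $G_1$ has the same law as that of $\Theta$. So we obtain $J=n_0RT=\tilde O(r)$ anchors, padding if needed, that cover all of $\mathcal X$ for $\Theta$ with probability at least $1-\delta/4$. Choose $z_1,\dots,z_J\in\mathcal Z$ in the same way for $\Theta^\top$.

*Estimation.* Define $W=(x_i^\top\Theta z_j)_{ij}$, $y(x)=(x^\top\Theta z_j)_j$ and $y'(z)=(x_i^\top\Theta z)_i$. On the covering event, every pair $(x,z)$ has vectors $a,b$ in the unit ball with
$$y(x)=W^\top a,\qquad y'(z)=Wb,\qquad x^\top\Theta z=a^\top Wb.$$

Fixing one anchor gives a linear bandit in the other arm. Apply Fact 5 to each of these $2J$ bandits to get $\hat y,\hat y'$. Pull each anchor pair $\lceil\eta^{-2}\rceil$ times to get $\hat W$. By the standard norm bounds for Gaussian vectors and matrices (Vershynin, 2018, Theorem 4.4.5), with probability at least $1-\delta/2$,
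$$\|\hat y(x)-y(x)\|_2,\ \ \|\hat y'(z)-y'(z)\|_2,\ \ \|\hat W-W\|\ \le\ \zeta:=C\eta\sqrt{J+\log(K/\delta)}$$
for all $x,z$.

Let $\hat a$ minimize $\|\hat W^\top\hat a-\hat y(x)\|_2$ over the unit ball. The true $a$ achieves at most $2\zeta$, so $\|W^\top(\hat a-a)\|_2\le4\zeta$. Define $\hat b$ likewise. Then
$$|\hat a^\top\hat W\hat b-a^\top Wb|\le\|\hat W-W\|+\|W^\top(\hat a-a)\|_2+\|W(\hat b-b)\|_2\le9\zeta.$$
Choose $\eta$ so that $9\zeta=\epsilon$. The cost is $O\big(J(d_1+d_2+J)\eta^{-2}\big)=\tilde O((d_1+d_2)r^2/\epsilon^2)$. ∎

**Proof of Theorem 3.** Use the corresponding part of Lemma 5 as Solo. Under Assumptions 1 and 2, the column and row spaces of $\Theta_{m,*}$ are almost surely the column spaces of $B_1P_m$ and $B_2Q_m$. They have dimension $r$ and rotation-invariant laws, so Lemma 5(b) applies.

Solo is called on at most $4TRL$ tasks, also when $N=0$. With probability at least $1-\delta/2$ all calls succeed. This settles the case $N=0$. When $N\ge1$, it puts every $\tilde g$ and $\tilde h$ within $\gamma$ of its target.

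*Accuracy.* Let $N\ge1$ and condition on $B_1,B_2$. Each pass uses at most $2TRNL\le\lfloor M/2\rfloor$ auxiliary tasks, so unused tasks are always available. Lemma 3 applies to both passes, with total failure probability $\delta/4$.

Within a pass, Stage 1 is independent of the target tasks and of the tasks used in Stage 2. For a fixed target $m$ and round $t$, the $R$ runs use disjoint auxiliary tasks and fresh samples. They therefore satisfy the hypotheses of Lemma 4. A union bound over the $MK$ task–arm pairs costs $\delta/4$ and needs no independence between targets.

These bounds hold for every $B_1,B_2$, so they can be averaged and added to the failure probability of Solo. With probability at least $1-\delta$, every median is within $3\gamma+\gamma=\epsilon$ of the truth.

*Total samples.* Sampling one bundle costs $nsL$ pulls. There are at most $4TRN$ auxiliary bundles and $MTR$ target bundles. Since $N\le M=O(TRLN)$, they cost
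$$O(MTR\cdot nsL)=\tilde O\Big(\frac{M(D_0/N+D_1)}{\epsilon^2}\Big)=\tilde O\Big(\frac{D_0+MD_1}{\epsilon^2}\Big).$$
Adding the cost of Solo gives (b). It also gives (a), because $D_0\le2d_1d_2$. Exact identification follows by the phase argument of Theorem 1, stopping when every task passes the test. ∎

### A.5 Lower Bound Proofs

In each part we compare null rewards $f$ with alternative rewards $f'$. The alternative is planted at a uniformly random location, independent of $f$. Suppose an event, which may refer to that location, is more likely under $f'$ than under $f$ by at least $1/8$. Condition on the hidden variables and apply Pinsker's inequality and the chain rule for relative entropy. Averaging with Jensen's inequality gives
$$\mathbb E_{\rm null}\sum_{t\le n}\big(f'(a_t)-f(a_t)\big)^2\ge\frac1{16},\tag{4}$$
where $a_t$ is the task and arm of pull $t$. Under the null, the pulls and outputs are independent of the location.

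**(a)** Take $f=0$ and plant $\Delta e_Ie_J^\top$. The output is $(I,J)$ with probability at least $1/2$ under the alternative and at most $1/4$ under the null. The left side of (4) is at most $n\Delta^2/(d_1d_2)$.

**(b)** Let the null be the stated prior. Choose a uniform task and a uniform pair $(I,J)$. Write $u_i,v_j\in\mathbb R^r$ for the rows of that task's factors, and $\bar v_j=v_j/\|v_j\|_2$. The alternative replaces $u_I$ by $u_I+\tau\bar v_J$, where $\tau=C_1\log d$.

Given the location, the likelihood ratio of the planted factors to the prior has second moment $e^{\tau^2}$. By Cauchy–Schwarz, the learner errs under the alternative with probability at most $(e^{\tau^2-C\log^2d})^{1/2}$. This is at most $1/8$ when $C$ is large compared with $C_1^2$.

For suitable absolute constants, with probability at least $3/4$ the original factors satisfy
$$\max_{i,j}|\langle u_i,v_j\rangle|\le C_2\sqrt r\log d,\qquad\|v_J\|_2\ge c_2\sqrt r.$$
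The planted entry is then at least $\epsilon(c_2\tau-C_2\log d)$, and every entry outside row $I$ is at most $\epsilon C_2\log d$. For large $C_1$, all $\epsilon$-optimal pairs lie in row $I$. So the output for this task lies in row $I$ with probability at least $5/8$, against $1/d\le1/2$ under the null.

Averaging over the location, the left side of (4) is at most
$$\frac{n\epsilon^2\tau^2}{Mdr}\,\mathbb E_{\rm null}\Big[\frac1n\sum_{t\le n}\frac1d\sum_{j}\big\langle\bar v^{(m_t)}_j,v^{(m_t)}_{j_t}\big\rangle^2\Big]\le\frac{n\epsilon^2\tau^2}{Mdr}\,\mathbb E\max_m\Gamma_m,$$
where $m_t,j_t$ are the task and column of pull $t$, and
$$\Gamma_m=\max_{j'}\frac1d\sum_j\langle\bar v^{(m)}_j,v^{(m)}_{j'}\rangle^2.$$

To avoid a factor $\log M$, we plant only when the chosen task has $\Gamma_m\le C_3\log d$. For $j\ne j'$ the inner product $\langle\bar v_j,v_{j'}\rangle$ is standard Gaussian, and $r\le d$, so $\mathbb E\Gamma_m=O(\log d)$. With suitable constants, the condition on $\Gamma_m$ can therefore be included in the event of probability $3/4$ above. It depends only on the $v_j$, so the likelihood ratio still has second moment at most $e^{\tau^2}$. For this alternative, (4) gives
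$$\frac1{16}\le\frac{C_3\,n\epsilon^2\tau^2\log d}{Mdr},$$
which is the claim.

**(c)** Take $f=0$ and plant $B_1=100\epsilon e_I$, $B_2=e_J$. With probability at least $0.42$, the scalar head of task 1 exceeds $0.01$. Then $(I,J)$ is the only $\epsilon$-optimal pair of that task. So the learner outputs it with probability at least $0.41$, against at most $1/4$ under the null. The left side of (4) is at most
$$\frac{10^4n\epsilon^2}{d_1d_2}\,\mathbb E\max_m(P_mQ_m)^2\le\frac{Cn\epsilon^2\log^2(2M)}{d_1d_2}.$$
This completes the proof of Theorem 4. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $\mathcal A$, $K$ | Arm set and its size |
| $D$ | Number of Gaussian parameters in (1) |
| $D_0$, $D_1$ | Numbers of shared and per-task parameters |
| $g$, $h$ | Bundle and mask |
| $L$ | Number of reward functions in a bundle |
| $N$ | Number of bundles given to Fit |
| $T$, $R$ | Numbers of sorting rounds and of repetitions |
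| $\mathcal A_t$, $\mathcal C_t$ | Arms remaining, and arms set aside, in round $t$ |
| $\alpha$, $\gamma$ | Failure level $1/100$ and tolerance $\epsilon/4$ |
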